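\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\def\one{\mathbf{1}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\TV{\mathrm{TV}}
\def\Diag{\mathbf{Diag}}

\title{Certifying Optimal Unimodular Codes: Sharp Shifts and a Logarithmic
Approximation of the Optimality Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\cK(s)$ be the cone of Hermitian matrices whose unimodular quadratic
program (UQP) is solved by a given vector $s\in\CC^n$. Soltanalian and Stoica
showed that every $R\in\cK(s)$ enters a tractable subcone after a sufficiently
large shift $\alpha ss^H$. This subcone is the one certified by semi-definite
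relaxation (SDR). We prove that it suffices to amplify the parts of the entries
of $R$ that are already aligned with $s$, by a factor that depends only on $n$.
The worst-case factor is $\sqrt n+O(\log n)$, with the leading constant exact.
It is $\Theta(\log n)$ when the aligned parts have polynomial dynamic range.
For the original shift, the worst-case $\alpha$ is $\Theta(\sqrt{\log n})$ times
the largest aligned part. We then construct a larger subcone of $\cK(s)$, with a
polynomial-time membership test, for which a factor $O(\log n)$ suffices for
every $R\in\cK(s)$.
\end{abstract}
\begin{IEEEkeywords}
unimodular codes, quadratic programming, optimality certificates, stability.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A transmitter that operates at constant power needs a code whose entries lie on
the unit circle $\Omega=\{z\in\CC:|z|=1\}$. When the figure of merit is
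quadratic, the best code solves
\begin{equation}\label{eq:UQP}
\mbox{UQP: }~\max_{x\in\Omega^n}x^HRx
\end{equation}
for a Hermitian matrix $R$. This paper is about the convex cone $\cK(s)$ of all
$R$ for which a given $s\in\Omega^n$ is a global maximizer of (\ref{eq:UQP}).

\subsection{Motivating Applications}
$\bullet$ \emph{Certifying a code.} Radar code design and the detection of
unimodular symbols both lead to (\ref{eq:UQP}) \cite{SS}. Local methods produce
a candidate $s$ quickly. To prove that it is optimal, one needs a tractable
subset of $\cK(s)$ that contains $R$.

$\bullet$ \emph{Solving stable instances.} In phase synchronization the entries
of $R$ are noisy measurements \cite{BBS}. A meaningful optimum should survive
some weakening of the measurements that support it. It is natural to ask how
large this margin must be before a convex relaxation recovers the optimum.

\subsection{Related Work}
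UQP is NP-hard, and semi-definite relaxation (SDR) approximates its value within
$\pi/4$ when $R$ is positive semi-definite \cite{ZH,SZY}. Guarantees for other
methods are given in \cite{RCM}, and stronger relaxations are studied in
\cite{SSA}. A guarantee on the value does not certify that a given vector is
optimal.

Soltanalian and Stoica \cite{SS} introduced two subcones of $\cK(s)$. The cone
$\cC(V_s)$ consists of the matrices $P\odot(ss^H)$ with $P$ real, symmetric and
non-negative off the diagonal. The cone $\cC_s$ consists of the Hermitian
matrices that have $s$ as an eigenvector for their largest eigenvalue. Put
\[
\cS(s)=\cC(V_s)+\cC_s .
\]
(This set is written as a union in \cite{SS}, but the proof and the algorithm
there use the sum.) Their main result \cite[Theorem 3]{SS} states that for each
$R\in\cK(s)$,
\begin{equation}\label{eq:old}
R+\alpha ss^H\in\cS(s)\quad\mbox{for all sufficiently large }\alpha .
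\end{equation}
They propose the least such $\alpha$ as the measure of how well $\cS(s)$
approximates $\cK(s)$, and their MERIT algorithm searches for it numerically.
The proof of (\ref{eq:old}) uses only first-order conditions at $s$, so it does
not distinguish global from local optima.

Membership in $\cS(s)$ is the standard condition for $ss^H$ to solve the SDR
\cite{JMO,BBS}. It holds with high probability in random synchronization models
with moderate noise \cite{BBS,ZB}. For binary variables, worst-case questions of
our kind are studied under the name of Bilu--Linial stability. Max Cut can be
solved efficiently at stability factors of order $n$ \cite{BL}, $\sqrt n$
\cite{BDLS} and $\sqrt{\log n}\log\log n$ \cite{MMV}; see \cite{CNR} for the
sharp form of the embedding bound behind the last result. The method of
\cite{MMV} rests on triangle inequalities for squared distances, and these fail
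on $\Omega$. We know of no earlier counterpart of these results for UQP.

\subsection{Contributions of this Work}
Following \cite{SS}, define the \emph{aligned part} $R_+$ of $R$ by
\[
R_+(k,l)=\max\{\Re(s_k^*R(k,l)s_l),0\}\quad(k\ne l).
\]
Diagonal entries play no role, and we set $R_+(k,k)=0$. We replace the shift in
(\ref{eq:old}) by $\alpha R_+\odot(ss^H)$. This shift multiplies each aligned
part by $1+\alpha$ and changes nothing else. In particular, $\alpha$ is
dimensionless and zero entries remain zero.
\begin{itemize}
\item Every $R\in\cK(s)$ enters $\cS(s)$ by $\alpha=\sqrt n+O(\log n)$, and no
$\alpha<\sqrt{n-2}-1$ works for all $R$.
\item If $R_+$ has polynomial dynamic range, the worst case is $\Theta(\log n)$.
For the shift in (\ref{eq:old}), the worst case is $\Theta(\sqrt{\log n})$ times
the largest entry of $R_+$.
\item The $\sqrt n$ barrier for MERIT and SDR can be passed. We give a
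polynomial-time optimality test for which $\alpha=O(\log n)$ always suffices.
\end{itemize}
Three classical ideas enter the proofs. They are averaging over the center of a
radial projection, as in \cite{HL}, the matrix-tree theorem \cite{Chaiken}, and
the logarithmic energy of a vortex \cite{JS,AC}.

\subsection{Organization of the Paper}
Section \ref{sec:prop} reduces the problem to a comparison of two norms.
Section \ref{sec:cone} contains the main theorem. The new test is given in
Section \ref{sec:test} and the lower bounds in Section \ref{sec:ex}.
Section \ref{sec:end} lists what remains open.

\emph{Notation:} Throughout, $n\ge3$, $j=\sqrt{-1}$, and $C,c$ are positive
absolute constants that may change from line to line. The symbols $\odot$ and
$(\cdot)^*$ denote the Hadamard product and complex conjugation. We write $\one$
for the all-one vector and $\one_S$ for the indicator of a set $S$. Scalar
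functions act on vectors entry by entry. The norms $\|\cdot\|_2$,
$\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the usual ones, while $\|\cdot\|$ is
reserved for the energy seminorm defined in (\ref{eq:forms}).

\section{Some Properties of the Cones}\label{sec:prop}

\subsection{Basic Properties}
The unitary similarity $R\mapsto R\odot(ss^H)^*$ maps $\cK(s)$ onto $\cK(\one)$
and $\cS(s)$ onto $\cS(\one)$, and it preserves the aligned part (cf.
\cite[Theorem 1]{SS}). We therefore take $s=\one$ in all proofs.

Write $R=A+jB$, with $A$ real symmetric and $B$ real skew-symmetric, and let
$w_{kl}=R_+(k,l)$. For $f,g\in\RR^n$ and $u=f+jg$, define
\begin{equation}\label{eq:forms}
\begin{gathered}
\langle f,g\rangle=\sum_{k<l}w_{kl}(f_k-f_l)(g_k-g_l),\qquad
\|u\|^2=\sum_{k<l}w_{kl}|u_k-u_l|^2,\\
a[u]=\sum_{k<l}A_{kl}|u_k-u_l|^2,\qquad b(f,g)=f^TBg,\\
b[u]=2b(f,g)=\sum_{k,l}B_{kl}\Im(u_k^*u_l).
\end{gathered}
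\end{equation}
A common phase rotation of the entries of $u$ leaves $\|u\|$, $a[u]$ and $b[u]$
unchanged. Let $\rho,\kappa\in[0,\infty]$ be the least constants such that
\begin{equation}\label{eq:rk}
|b[x]|\le\rho\|x\|^2\quad(x\in\Omega^n),\qquad
|b[u]|\le\kappa\|u\|^2\quad(u\in\CC^n).
\end{equation}
The second inequality is equivalent to $|b(f,g)|\le\kappa\|f\|\|g\|$ for all real
$f,g$. Both constants make sense for any non-negative symmetric weights $w$ and
any real skew-symmetric $B$. All statements below that do not mention $R$ hold in
this generality.

\begin{theorem}\label{th:basic}
\begin{enumerate}
\item $R\in\cK(\one)$ if and only if $|b[x]|\le a[x]$ on $\Omega^n$. In this case
$\rho\le1$, and $a[u]\ge0$ on $\CC^n$.
\item $R\in\cS(\one)$ if and only if $|b[u]|\le a[u]$ on $\CC^n$. Equivalently,
$\Diag(R\one)-R$ is Hermitian and positive semi-definite.
\item $\rho\le\kappa\le n\rho$.
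\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}
In particular, if $\rho<\infty$ then $B$ annihilates every vector of seminorm
zero, including $\one$.

\subsection{Clusters and Cuts}
Regard the positive weights $w_{kl}$ as the edges of a graph. Let $\cX$ be the
space of real vectors that sum to zero on each connected component. On $\cX$,
the form $\langle\cdot,\cdot\rangle$ is an inner product.

For $t>0$, a \emph{$t$-cluster} is a connected component of the graph that keeps
only the edges with $w_{kl}\ge t$. Let $\cF(t)$ be the space of real vectors that
are constant on each $t$-cluster, and let
\[
\cH(t)=\{g\in\cX:\langle f,g\rangle=0\mbox{ for all }f\in\cF(t)\}.
\]
Then $\RR^n=\cF(t)\oplus\cH(t)$. As $t$ grows, $\cF(t)$ increases and $\cH(t)$
decreases. Put $\TV(f)=\sum_{k<l}w_{kl}|f_k-f_l|$.

\begin{theorem}\label{th:graph}
For $f\in\cF(t)$ and $g\in\cH(t)$,
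\begin{equation}\label{eq:FH}
\TV(f)\le n\sqrt t\,\|f\|,\qquad \|g\|_\infty\le\sqrt{n/t}\,\|g\| .
\end{equation}
Moreover, there are numbers $\mu_S\ge0$, indexed by $S\subset\{1,\dots,n\}$, such
that for all real $f,g$,
\begin{equation}\label{eq:frame}
\langle f,g\rangle=\sum_S\mu_S\langle f,\one_S\rangle\langle g,\one_S\rangle,
\qquad \sum_S\mu_S\|\one_S\|^2\le n .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Let $w_{\max}$ be the largest weight, and let $\Delta$ be the ratio of $w_{\max}$
to the smallest positive weight ($\Delta=1$ if $w=0$). When $w\neq0$, we use the
scales
\[
M=n^{12},\qquad t_m=w_{\max}M^m,\qquad \cF_m=\cF(t_m),\qquad\cH_m=\cH(t_m)
\qquad(m\in\ZZ).
\]
The blocks $\cU_m=\cH_m\cap\cF_{m+1}$ are mutually orthogonal, and
$\cH_m=\bigoplus_{i\ge m}\cU_i$. We have $\cH_1=\{0\}$, and $\cH_m=\cX$ once
$M^{-m}\ge\Delta$. Hence at most $2+\log\Delta/\log M$ blocks are non-zero.

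\section{Results on the Cone $\cK(s)$}\label{sec:cone}
Let $\alpha_+(R)$ and $\alpha_0(R)$ be the least $\alpha\ge0$ for which,
respectively,
\[
R+\alpha R_+\odot(ss^H)\in\cS(s)\qquad\mbox{and}\qquad R+\alpha ss^H\in\cS(s).
\]
Both shifts belong to the closed convex cone $\cS(s)$, so each inclusion persists
for larger $\alpha$. The following is the main theorem of the paper.

\begin{theorem}\label{th:main}
For every $s\in\Omega^n$ and every $R\in\cK(s)$,
\begin{align}
\alpha_+(R)&\le\sqrt n+C\log n,\label{eq:A}\\
\alpha_+(R)&\le C\sqrt{\log n\,\log(n\Delta)},\label{eq:B}\\
\alpha_0(R)&\le C\,w_{\max}\sqrt{\log n}.\label{eq:C}
\end{align}
Conversely, for every $s\in\Omega^n$:
\begin{enumerate}
\item the supremum of $\alpha_+$ over $\cK(s)$ is at least $\sqrt{n-2}-1$;
\item some $R\in\cK(s)$ with $\Delta=1$ has $\alpha_+(R)\ge c\log n-1$;
\item some $R\in\cK(s)$ with $w_{\max}=1$ has $\alpha_0(R)\ge c\sqrt{\log n}-1$.
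\end{enumerate}
\end{theorem}

We obtain the upper bounds from Theorems \ref{th:cut}--\ref{th:ratio}, and the
lower bounds in Section \ref{sec:ex}. The task is to control $b$ on arbitrary
vectors using only its values on unimodular ones. The next two theorems, both
proved in the Appendix, do this in two regimes. The first pairs a cut with a
vector of much smaller amplitude, at almost no loss. The second pairs a whole
band of scales with all comparable or finer scales, at a logarithmic loss.

\begin{theorem}\label{th:cut}
Suppose $\rho<\infty$, $\lambda>0$ and $0<\varepsilon\le1/2$. Let
$f\in\{-\lambda,\lambda\}^n$, and let $g\in\RR^n$ satisfy
$\|g\|_\infty\le\varepsilon\lambda$. Then
\[
2|b(f,g)|\le(1+6\varepsilon)\rho\,(\|f\|^2+\|g\|^2)
+\kappa\,(\varepsilon^3\|f\|^2+5\varepsilon\|g\|^2).
\]
\end{theorem}

\begin{theorem}\label{th:vortex}
Suppose $\rho<\infty$ and $t>0$. Let $f\in\cF(M^4t)$ and $g\in\RR^n$ satisfy
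$\|f\|,\|g\|\le3$ and $\|f\|_\infty,\|g\|_\infty\le3\sqrt{n/t}$. Then
$|b(f,g)|\le C\rho\log n$.
\end{theorem}

Combining the scales gives the required comparison of $\kappa$ with $\rho$.

\begin{theorem}\label{th:ratio}
For all $(w,B)$,
\[
\kappa\le(\sqrt n+C\log n)\rho\qquad\mbox{and}\qquad
\kappa\le C\rho\sqrt{\log n\,\log(n\Delta)} .
\]
If all weights $w_{kl}$, $k\ne l$, are equal, then $\kappa\le C\rho\sqrt{\log n}$.
\end{theorem}
\begin{proof}
We may assume that $0<\rho<\infty$, which forces $w\ne0$. Theorem
\ref{th:vortex} and (\ref{eq:FH}) give
\begin{equation}\label{eq:block}
|b(f,g)|\le C\rho\log n\,\|f\|\|g\|\qquad(f\in\cU_m,\ g\in\cH_m).
\end{equation}

$\bullet$ \emph{The bound involving $\Delta$.} Split unit vectors $f,g\in\cX$
into their components $f^{(m)},g^{(m)}\in\cU_m$. Then
\[
b(f,g)=\sum_mb\Big(f^{(m)},\sum_{i\ge m}g^{(i)}\Big)
-\sum_mb\Big(g^{(m)},\sum_{i>m}f^{(i)}\Big).
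\]
By (\ref{eq:block}) and the Cauchy--Schwarz inequality, this is at most
$C\rho\log n\,(2+\log\Delta/\log M)^{1/2}$. The second bound follows.

$\bullet$ \emph{The bound $\sqrt n+C\log n$.} Choose an orthonormal basis
$\{\psi_i\}$ of $\cX$ with $\psi_i\in\cU_{m(i)}$. Then $\kappa$ is the spectral
norm of the skew-symmetric matrix with entries $b(\psi_{i'},\psi_i)$. The entries
with $|m(i')-m(i)|\le1$ form a block tridiagonal matrix, whose norm is at most
$C\rho\log n$ by (\ref{eq:block}).

The rest of the matrix is $D-D^T$, where $D$ holds the entries with
$m(i')\le m(i)-2$. The non-zero eigenvalues of a real skew-symmetric matrix come
in conjugate pairs. So the spectral norm of $D-D^T$ is at most
$\|D-D^T\|_F/\sqrt2=\|D\|_F$. It suffices to prove
\begin{equation}\label{eq:frob}
\|D\|_F\le(1+C/n)\rho\sqrt n+\rho .
\end{equation}

We first claim that
\begin{equation}\label{eq:light}
|b(\one_S,g)|\le(1+C/n)\rho\,\|\one_S\|\|g\|\qquad
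\mbox{if }\|\one_S\|^2\le t_m/n^6\mbox{ and }g\in\cH_m .
\end{equation}
This is clear if either seminorm vanishes. Otherwise take $f=2\one_S-\one$ and
scale $g$ so that $\|g\|=\|f\|$. Then $\|g\|_\infty\le2n^{-5/2}$ by
(\ref{eq:FH}). Theorem \ref{th:cut}, with $\lambda=1$, $\varepsilon=2n^{-5/2}$
and $\kappa\le n\rho$, gives the claim.

The Euclidean norm of column $i$ of $D$ equals $b(v,\psi_i)$ for some
$v\in\cF_{m(i)-1}$ with $\|v\|\le1$. By (\ref{eq:frame}), the vector
$v-\sum_S\mu_S\langle v,\one_S\rangle\one_S$ has seminorm zero. Hence
\begin{equation}\label{eq:col}
b(v,\psi_i)=\sum_S\mu_S\langle v,\one_S\rangle\,b(\one_S,\psi_i).
\end{equation}
Call $S$ \emph{light for $i$} if $\|\one_S\|^2\le t_{m(i)}/n^6$, and \emph{heavy}
otherwise. The heavy sets have total $\mu$-mass at most $n^7/t_{m(i)}$. Also
$|\langle v,\one_S\rangle|\le\TV(v)\le n\sqrt{t_{m(i)-1}}$. Therefore
\[
\sum_{S\ \mathrm{heavy}}\mu_S\langle v,\one_S\rangle^2\le n^9/M=n^{-3}.
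\]
Applying (\ref{eq:frame}) to the vector that represents the functional
$b(\cdot,\psi_i)$ gives $\sum_S\mu_Sb(\one_S,\psi_i)^2\le\kappa^2$. The heavy
sets thus contribute at most $\kappa n^{-3/2}\le\rho/\sqrt n$ to (\ref{eq:col}).
The light sets contribute at most
$(\sum_{S\ \mathrm{light}}\mu_Sb(\one_S,\psi_i)^2)^{1/2}$. Taking the Euclidean
norm over $i$, we obtain
\[
\|D\|_F\le\Big(\sum_S\mu_S\sum_{i:\ S\ \mathrm{light\ for}\ i}
b(\one_S,\psi_i)^2\Big)^{1/2}+\rho .
\]
For fixed $S$, the vectors $\psi_i$ in the inner sum, if any, span a space
$\cH_m$ to which (\ref{eq:light}) applies. So the inner sum is at most
$(1+C/n)^2\rho^2\|\one_S\|^2$. Now (\ref{eq:frame}) yields (\ref{eq:frob}).

$\bullet$ \emph{Equal weights.} The ratio $\kappa/\rho$ does not depend on the
scale of $w$, so take $w_{kl}=1/n$. Then $\|f\|\le\|f\|_2$, with equality when
$f$ has mean zero. Choose mean-zero unit vectors with $b(f,g)=\kappa$. Let
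$f^\tau,g^\tau$ be obtained by clipping their entries to $[-\tau,\tau]$. At
$\tau=1$ nothing is clipped. At $\tau_0=1/(2\sqrt n)$ both vectors have norm at
most $1/2$. Consequently,
\begin{equation}\label{eq:clip}
\frac34\kappa\le\int_{\tau_0}^1\frac{d}{d\tau}b(f^\tau,g^\tau)\,d\tau,
\qquad\mbox{where}\quad
\frac{df^\tau}{d\tau}=\one_{\{f>\tau\}}-\one_{\{f<-\tau\}} .
\end{equation}
Apply Theorem \ref{th:cut} to $\lambda(2\one_S-\one)$ and $g^\tau$, with
$\lambda=\tau/\varepsilon$. For every set $S$ this gives
\[
|b(\one_S,g^\tau)|\le\Big(\frac{4\rho}{\varepsilon}+\kappa\varepsilon^2\Big)\tau|S|
+\frac{\rho\varepsilon+2\kappa\varepsilon^2}{\tau},
\]
and the same bound holds for $f^\tau$. Put $\ell=\log(2\sqrt n)\ge1$. Since
$\int_0^1\tau\,|\{k:|f_k|>\tau\}|\,d\tau=1/2$, and likewise for $g$,
(\ref{eq:clip}) implies
\[
\frac34\kappa\le\frac{4\rho}{\varepsilon}+4\rho\varepsilon\ell
+\kappa\varepsilon^2(1+8\ell).
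\]
With $\varepsilon=1/(6\sqrt\ell)$ the last term is at most $\kappa/4$. Hence
$\kappa\le50\rho\sqrt\ell$.
\end{proof}

We can now prove (\ref{eq:A})--(\ref{eq:C}). Let $R\in\cK(\one)$, so that
$\rho\le1$ and $a\ge0$. Adding $\alpha R_+$ adds $\alpha\|u\|^2$ to $a[u]$ and
does not change $b$. By Theorem \ref{th:basic}, $\alpha_+(R)\le\kappa$, and
Theorem \ref{th:ratio} gives (\ref{eq:A}) and (\ref{eq:B}). Next, raise all
weights to $w_{\max}$. The bound $\rho\le1$ remains true, so
\[
|b[u]|\le Cw_{\max}\sqrt{\log n}\,\sum_{k<l}|u_k-u_l|^2 .
\]
Adding $\alpha\one\one^T$ to $R$ adds $\alpha\sum_{k<l}|u_k-u_l|^2$ to $a[u]$.
This proves (\ref{eq:C}).

Three remarks are in order. First, each of (\ref{eq:A})--(\ref{eq:C}) implies
(\ref{eq:old}). Indeed $w_{\max}\one\one^T-R_+\in\cC(V_\one)$, so
$\alpha_0(R)\le w_{\max}\alpha_+(R)$.

Second, global optimality is essential. Take $R=\one\one^T+j\tau B$ with
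$B\ne0$ and $B\one=0$. Since $b[e^{j\theta}]=O(\|\theta\|_2^3)$, the vector
$\one$ is a strict local maximizer, up to a common phase, for every $\tau$. Here
$R_+$ does not depend on $\tau$, yet $\alpha_+(R)$ and $\alpha_0(R)$ tend to
infinity with $\tau$.

Third, for $\gamma\geq1$ call $R$ \emph{$\gamma$-stable at $s$} if $s$ is still
optimal after all aligned parts are divided by $\gamma$. This adapts the notion
of \cite{BL} to UQP. Apply Theorem \ref{th:main} to the weakened matrix with
$\alpha=\gamma-1$. It follows that the stability factor which forces SDR to be
exact is $\sqrt n+O(\log n)$ in general, and $\Theta(\log n)$ when
$\Delta\le n^{O(1)}$.

\section{An Optimality Test beyond SDR}\label{sec:test}
Inside a cluster of very large weights, a unimodular vector of moderate energy
stays on a short, nearly straight arc. The terms of $b$ that are internal to the
cluster then almost vanish, but SDR makes no use of this. The test below removes
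these terms, one energy scale at a time.

\begin{theorem}\label{th:test}
There is a cone $\cT(s)$, not necessarily convex, with
$\cS(s)\subset\cT(s)\subset\cK(s)$, such that
\[
R\in\cK(s),\quad\alpha\ge C\log n\quad\Longrightarrow\quad
R+\alpha R_+\odot(ss^H)\in\cT(s).
\]
Membership in $\cT(s)$ is decided by $O(n)$ semi-definiteness tests of order at
most $n$. This takes polynomial time when $R\odot(ss^H)^*$ has rational real and
imaginary parts.
\end{theorem}

\subsection{Description of the Test}
Assume that $w\ne0$ and $\kappa<\infty$, and fix $m\in\ZZ$. For a
$t_{m+2}$-cluster $P$, let $\|\cdot\|_P$ be the seminorm of the weighted graph
induced on $P$. Decompose $f|_P$ according to $\cF(t_{m+3})\oplus\cH(t_{m+3})$
\emph{for this induced graph}. Let $Q_Pf$ be the second component, extended by
zero outside $P$. Define
\begin{equation}\label{eq:bm}
b_m(f,g)=b(f,g)-\sum_Pb(Q_Pf,Q_Pg).
\end{equation}
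Let $\beta_m$ be the maximum of $|b_m(f,g)|$ over $f,g\in\cH_{m-1}$ with
$\|f\|,\|g\|\le1$, and let $\beta=\max_m\beta_m$. We define $\cT(s)$ as the set
of matrices accepted in Table \ref{tab}. It is invariant under positive scaling.

\begin{table}[tp]
\caption{The Membership Test for $\cT(s)$}\label{tab}\centering
\begin{tabular}{p{4.8in}}\hline
\textbf{Step 0}: Replace $R$ by $R\odot(ss^H)^*=A+jB$ and compute $w$.\\
\textbf{Step 1}: Accept if $\Diag(R\one)-R$ is Hermitian and positive
semi-definite.\\
\textbf{Step 2}: Reject if $w=0$, or if $B\one_S\neq0$ for some connected
component $S$ of the graph (that is, if $\kappa=\infty$).\\
\textbf{Step 3}: Reject unless $a[f]\ge\frac12\|f\|^2$ for all $f\in\RR^n$.\\
\textbf{Step 4}: Accept if $\beta_m\le\frac14$ for all $m$. Otherwise reject.\\
\hline
\end{tabular}
\end{table}

The pair $(b_m,\cH_{m-1})$ depends on $m$ only through the cluster partitions at
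$t_{m-1}$, $t_{m+2}$ and $t_{m+3}$. Each partition changes at most $n-1$ times as
$m$ varies. So Step 4 has at most $3n$ distinct cases, which can be read off from
the weights. The maps $Q_P$ and a basis of $\cH_{m-1}$ are found by solving
rational linear systems. In that basis, $\beta_m\le1/4$ says that the Hermitian
matrix of $\frac14\langle\cdot,\cdot\rangle+jb_m$ is positive semi-definite. This
proves the complexity claim.

\subsection{Approximation Analysis}
We show that, whenever $w\ne0$ and $\kappa<\infty$,
\begin{equation}\label{eq:beta}
\rho/2\le\beta\le C\rho\log n .
\end{equation}
For a family $\cA$ of $t_{m+2}$-clusters, put $Q_\cA=\sum_{P\in\cA}Q_P$. We have
$\|Q_Pf\|_P\le\|f\|_P$, and
\begin{equation}\label{eq:Q}
\|Q_Pf\|_\infty\le\sqrt{n/t_{m+3}}\,\|f\|_P,\qquad
\|Q_\cA f\|^2\le2\sum_{P\in\cA}\|f\|_P^2 .
\end{equation}
The first inequality is (\ref{eq:FH}) for the induced graph. For the second, note
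that edges between clusters have weight less than $t_{m+2}$. Together they
contribute at most $(2n^3/M)\max_{P\in\cA}\|f\|_P^2$.

$\bullet$ \emph{The lower bound in (\ref{eq:beta}).} Let $x\in\Omega^n$. If
$\|x\|=0$ then $b[x]=0$. Otherwise choose $m$ with $t_m\le\|x\|^2<t_{m+1}$. Write
$x=v+y$, where the real and imaginary parts of $v$ lie in $\cF_{m-1}$ and those
of $y$ lie in $\cH_{m-1}$. By (\ref{eq:FH}),
\[
\|\Re v\|^2=\langle\Re x,\Re v\rangle\le2\,\TV(\Re v)
\le2n\sqrt{t_{m-1}}\,\|\Re v\| ,
\]
and the same holds for $\Im v$. Thus $\|v\|\le3n^{-5}\|x\|$, and
\[
|b[x]-b[y]|\le4\kappa\|v\|\|x\|\le12n^{-4}\rho\|x\|^2 .
\]

Two vertices of a $t_{m+2}$-cluster $P$ are joined by a path of fewer than $n$
edges, each of weight at least $t_{m+2}$. Hence
$|x_k-x_l|\le\sqrt{n/M}\le n^{-5}$ on $P$. A common phase rotation does not
change $b[Q_Px]$, and after such a rotation $x|_P=e^{j\theta}$ with
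$\|\theta\|_\infty\le2n^{-5}$. The identity
\[
|\cos\theta_k-\cos\theta_l|=\Big|\sin\frac{\theta_k+\theta_l}2\Big|\,|x_k-x_l|
\]
shows that $\|\cos\theta\|_P\le2n^{-5}\|x\|_P$. By (\ref{eq:Q}),
$|b[Q_Px]|\le8n^{-5}\kappa\|x\|_P^2$. Finally $Q_Px=Q_Py$, because $v$ is
constant on $P$. Therefore
\[
|b[x]|\le2|b_m(\Re y,\Im y)|+20n^{-4}\rho\|x\|^2\le(\beta+\rho/2)\|x\|^2 .
\]
Since $\rho$ is finite, $\rho\le2\beta$.

$\bullet$ \emph{The upper bound in (\ref{eq:beta}).} Let $f,g\in\cH_{m-1}$ have
seminorm at most one. Put $Q=\sum_PQ_P$, $f'=f-Qf$ and $g'=g-Qg$. Then
$f',g'\in\cF_{m+3}$, and
\[
b_m(f,g)=b(f',g)-b(g',Qf)+\sum_{P\ne P'}b(Q_Pf,Q_{P'}g).
\]
By (\ref{eq:FH}) and (\ref{eq:Q}), Theorem \ref{th:vortex} applies to the first
two terms with $t=t_{m-1}$. Each is at most $C\rho\log n$ in modulus.

The last sum equals $4\,\mathbb{E}[b(Q_\cA f,Q_{\cA^c}g)]$, where $\cA$ is a
uniformly random family of clusters. Fix $\cA$, let $S$ be the union of its
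members, and set
\[
p=Q_\cA f,\qquad q=Q_{\cA^c}g,\qquad\lambda=n^2\sqrt{t_{m+2}} .
\]
Then $\|\one_S\|\le\lambda/n$. By (\ref{eq:Q}), $\|p\|,\|q\|\le\sqrt2$ and
$\lambda\|p\|_\infty,\lambda\|q\|_\infty\le1/n$. Define $x\in\Omega^n$ by
\[
x=\lambda p+j\sqrt{1-\lambda^2p^2}\ \mbox{ on }S,\qquad
x=\sqrt{1-\lambda^2q^2}+j\lambda q\ \mbox{ on }S^c .
\]
We have $\Re x-\lambda p=\one_{S^c}+(\sqrt{1-\lambda^2q^2}-\one)$. The function
$z\mapsto\sqrt{1-z^2}$ is $(2/n)$-Lipschitz on $[-1/n,1/n]$, so
$\|\Re x/\lambda-p\|\le4/n$. In the same way, $\|\Im x/\lambda-q\|\le4/n$. Hence
\[
|b(p,q)|\le\frac{\rho\|x\|^2}{2\lambda^2}+\frac{C\kappa}{n}\le C\rho ,
\]
which completes the proof of (\ref{eq:beta}).

Theorem \ref{th:test} now follows. Step 1 accepts exactly $\cS(s)$. A matrix
accepted in Step 4 has $\rho\le2\beta\le1/2$. So $|b[x]|\le\|x\|^2/2\le a[x]$ on
$\Omega^n$, and the matrix lies in $\cK(s)$.

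Conversely, let $R\in\cK(\one)$. If $R_+=0$, then $R\in\cS(\one)$ by
(\ref{eq:A}). Otherwise $R+\alpha R_+$ has weights $(1+\alpha)w$, and its
constant $\rho$ is at most $1/(1+\alpha)$. It passes Step 2 by Theorem
\ref{th:basic}. It passes Step 3 when $\alpha\ge1$, because $a\ge0$ for $R$. It
passes Step 4 when $\alpha\ge C\log n$, by (\ref{eq:beta}).

\section{Extremal Examples}\label{sec:ex}
This section proves the three lower bounds of Theorem \ref{th:main}. Let $(w,B)$
satisfy $0<\rho<\infty$, and let $W$ be the matrix of the weights. By Theorem
\ref{th:basic},
\begin{equation}\label{eq:recipe}
R=W+jB/\rho\in\cK(\one),\qquad R_+=W,\qquad\alpha_+(R)=\kappa/\rho-1 .
\end{equation}
So we need examples with a large ratio $\kappa/\rho$. In Cases 2 and 3 we may
assume that $n$ is large, by decreasing $c$.

Cases 1 and 3 share an estimate. Let $q\ge2$, $\omega_i=q^{4i}$ and $\eta>0$.
Suppose that $y_1,\dots,y_{m+1}\in\CC$ satisfy
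\begin{equation}\label{eq:y}
\sum_i|y_i|^2\le\eta,\qquad|y_i|\le2\sqrt{\omega_i},\qquad
|\Re y_i|\le\eta/\sqrt{\omega_i}.
\end{equation}
Then
\begin{equation}\label{eq:ybound}
2\sum_{i\le m}|\Im(y_i^*y_{m+1})|\le(1+C/q)\eta .
\end{equation}
To see this, put $\gamma_i=\sqrt{\omega_i/\eta}$. The $i$th term of the sum is at
most $|y_i||y_{m+1}|\le2\eta\gamma_i$. It is also at most
$|\Re y_i||y_{m+1}|+|y_i||\Re y_{m+1}|\le2\eta/\gamma_i$. The $\gamma_i$ form a
geometric sequence of ratio $q^2$, so at most one of them lies in $(1/q,q)$. The
corresponding term is at most $|y_i||y_{m+1}|\le\eta/2$, and the other terms add
up to at most $C\eta/q$.

$\bullet$ \emph{Case 1: a star with separated weights.} Take $m=n-2$. Join
vertex $n$ to each $i\le n-1$ by an edge of weight $\omega_i$. Put
$y_i(u)=\sqrt{\omega_i}(u_i-u_n)$, so that $\|u\|^2=\sum_i|y_i(u)|^2$. Define $B$
by
\begin{equation}\label{eq:bstar}
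b[u]=2\sum_{i\le m}\Im\big(y_i(u)^*y_{m+1}(u)\big).
\end{equation}
Given $x\in\Omega^n$, rotate it so that $x_n=1$. Then
$|\Re y_i|=|y_i|^2/(2\sqrt{\omega_i})$, so (\ref{eq:y}) holds with
$\eta=\|x\|^2$. Thus $\rho\le1+C/q$. On the other hand, there are real $f,g$ with
\begin{equation}\label{eq:fg}
y(f)=(1,\dots,1,0)/\sqrt m,\qquad y(g)=(0,\dots,0,1).
\end{equation}
They show that $\kappa\ge\sqrt m$. Letting $q\to\infty$ in (\ref{eq:recipe})
gives the bound $\sqrt{n-2}-1$.

$\bullet$ \emph{Case 2: a grid.} The estimate needed here is a discrete Jacobian
estimate of the type proved in \cite{JS,AC}. We give a direct proof.

Place an $N\times N$ grid, $N=\lfloor\sqrt n\rfloor$, on the torus $(\RR/\ZZ)^2$.
Give its edges unit weight, and leave the remaining vertices isolated. Cut each
square along a diagonal, and let $\tilde u$ be the piecewise affine interpolant
of $u$. Then $\int|\nabla\tilde u|^2=\|u\|^2$. For a Lipschitz function $U=F+jG$
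on the torus, set
\[
J(U)=2\int\chi\,(\partial_1F\,\partial_2G-\partial_2F\,\partial_1G),\qquad
\chi(\xi)=\cos(2\pi\xi_1)\cos(2\pi\xi_2).
\]
Define $B$ by $b[u]=J(\tilde u)$. If $u$ samples
$\sin(2\pi\xi_1)+j\sin(2\pi\xi_2)$, then $b[u]/\|u\|^2\to1/2$ as $N\to\infty$.
So $\kappa\ge c$, and it remains to show that $\rho\le C/\log N$. Integration by
parts gives
\begin{equation}\label{eq:J}
|J(U)-J(U')|\le C\|U-U'\|_{L^2}\big(\|\nabla U\|_{L^2}+\|\nabla U'\|_{L^2}\big).
\end{equation}

Let $x\in\Omega^n$, $U=\tilde x$ and $\eta=\|x\|^2$. On each triangle,
$0\le1-|U|\le C|\nabla U|/N$. Let $U_\delta$ be the Gaussian smoothing of $U$
with Fourier multiplier $e^{-\delta^2|\nu|^2}$, $\nu\in\ZZ^2$. Then
$|\nabla U_\delta|\le C/\delta$ and $\|\nabla U_\delta\|_{L^2}^2\le\eta$. Put
\[
e_\delta=\|U-U_\delta\|_{L^2}^2+\|1-|U|\|_{L^2}^2,
\]
and let $\delta$ range over the powers of two in $[1/N,1]$. We have
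$\sum_\delta\delta^{-2}\min\{1,\delta^4|\nu|^4\}\le C|\nu|^2$ and
$\sum_\delta\delta^{-2}\le CN^2$. Parseval's identity therefore gives
\begin{equation}\label{eq:LP}
\sum_\delta e_\delta/\delta^2\le C\eta .
\end{equation}

The map $\Theta(z)=z/\max\{|z|,1/2\}$ is $2$-Lipschitz, and
$|\Theta(z)-z|\le1-|z|$ on the unit disc. So $Y=\Theta(U_\delta)$ satisfies
$\|Y-U\|_{L^2}^2\le Ce_\delta\le C\delta^2\eta$. By (\ref{eq:J}),
$|J(U)-J(Y)|\le C\delta\eta$. Where $|U_\delta|>1/2$, the map $Y$ takes values in
$\Omega$ and its Jacobian vanishes. Elsewhere $|U-U_\delta|+1-|U|\ge1/2$, so the
remaining set has area at most $8e_\delta$. Hence
\[
|b[x]|=|J(U)|\le Ce_\delta/\delta^2+C\delta\eta .
\]
Summing over $\delta$ and using (\ref{eq:LP}) gives $|b[x]|\log N\le C\eta$, as
required.

$\bullet$ \emph{Case 3: the complete graph.} Let $w_{kl}=1/n$ and $q=2$. Choose
disjoint sets $G_1,\dots,G_{m+1}$ of sizes $\omega_i$ that cover at most half of
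the vertices, with $m\ge c\log n$. Let $\bar u$ be the mean of $u$, and let
$\bar u_i$ be its mean over $G_i$. Define $B$ by (\ref{eq:bstar}), now with
$y_i(u)=\sqrt{\omega_i}(\bar u_i-\bar u)$.

Given $x\in\Omega^n$, rotate it so that $\bar x\ge0$. Put
$\eta=\|x\|^2=\|x-\bar x\one\|_2^2=n(1-\bar x^2)$. The first two conditions in
(\ref{eq:y}) are immediate. Since $\sum_k(1-\Re x_k)=n(1-\bar x)\le\eta$, both
$1-\Re\bar x_i$ and $1-\bar x$ lie in $[0,\eta/\omega_i]$. This gives the third
condition, and so $\rho\le C$.

We can realize (\ref{eq:fg}) by mean-zero vectors that are constant on each $G_i$
and on the set of uncovered vertices. At least half of the vertices are
uncovered, so $\|f\|^2,\|g\|^2\le2$. Thus $\kappa\ge\sqrt m/2$. Multiplying the
matrix in (\ref{eq:recipe}) by $n$ makes all off-diagonal aligned parts equal to
one. For this matrix, $\alpha_0=\alpha_+\ge c\sqrt{\log n}-1$. The proof of
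Theorem \ref{th:main} is complete.

\section{Concluding Remarks}\label{sec:end}
The approximate characterization (\ref{eq:old}) of $\cK(s)$ has been strengthened
in three ways.
\begin{itemize}
\item The worst-case size of the shift in (\ref{eq:old}) is
$\Theta(w_{\max}\sqrt{\log n})$.
\item It is enough to amplify the aligned parts. The worst-case factor is
$\sqrt n+O(\log n)$, and it is $\Theta(\log n)$ for polynomial dynamic range.
\item A larger tractable subcone of $\cK(s)$ lowers the factor to $O(\log n)$ for
all matrices.
\end{itemize}
Several questions remain open. We do not know whether (\ref{eq:B}) is sharp for
super-polynomial $\Delta$, or whether some other polynomial-time test achieves a
factor $o(\log n)$. Also, Theorem \ref{th:test} verifies a given code. We have
not shown how to find the optimum of an $O(\log n)$-stable instance when the
dynamic range is unrestricted.

\appendix

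\subsection{Proof of Theorem \ref{th:basic}}
For $x\in\Omega^n$ we have $\one^TR\one-x^HRx=a[x]+b[x]$. Conjugating $x$ keeps
$a[x]$ and reverses the sign of $b[x]$. This proves the equivalence in part 1.
Since $a[x]\le\|x\|^2$, it follows that $\rho\le1$. Taking $x=e^{j\varepsilon f}$
and letting $\varepsilon\to0$ gives $a[f]\ge0$ for real $f$, and hence $a\ge0$ on
$\CC^n$.

For part 2, put $L=\Diag(R\one)-R$. This matrix is Hermitian exactly when
$B\one=0$, and then $u^HLu=a[u]+b[u]$. If $|b|\le a$ on $\CC^n$, then taking
$u=\tau\one+jg$ with $\tau\to\infty$ shows that $B\one=0$. So the two stated
conditions are equivalent. They hold on $\cC(V_\one)$ and on $\cC_\one$, and they
are preserved under sums. Conversely, they imply that $R=\Diag(R\one)+(-L)$ with
$\Diag(R\one)\in\cC(V_\one)$ and $-L\in\cC_\one$.

For part 3, the inequality $\rho\le\kappa$ is clear. Suppose $\rho<\infty$. For
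$\sigma,\sigma'\in\{\pm1\}^n$, the vector $\sigma\cos\phi+j\sigma'\sin\phi$ is
unimodular. Optimizing over $\phi$ gives
$|b(\sigma,\sigma')|\le\rho\|\sigma\|\|\sigma'\|$. In particular $B\one=0$, and
so $|b(\one_S,\one_T)|\le\rho\|\one_S\|\|\one_T\|$ for all $S,T$.

Any real $f$ is a constant plus a sum $\sum_ic_i\one_{S_i}$ of fewer than $n$
terms, where $c_i>0$ and the $S_i$ are its upper level sets. These sets are
nested, so $\langle\one_{S_i},\one_{S_{i'}}\rangle\ge0$ and
\begin{equation}\label{eq:layer}
\sum_ic_i^2\|\one_{S_i}\|^2\le\|f\|^2 .
\end{equation}
Thus $\sum_ic_i\|\one_{S_i}\|\le\sqrt n\|f\|$. Expanding both $f$ and $g$ in this
way gives $|b(f,g)|\le n\rho\|f\|\|g\|$.

\subsection{Proof of Theorem \ref{th:graph}}
A vector in $\cF(t)$ varies only across edges of weight less than $t$. The first
bound in (\ref{eq:FH}) is then the Cauchy--Schwarz inequality.

The other claims can be checked on each component separately, so assume that the
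graph is connected. Expand $g\in\cH(t)$ into upper level sets as above. Some edge
leaves $S_i$, and $g$ strictly decreases along every such edge. Hence
$\langle g,\one_{S_i}\rangle>0$. It follows that $\one_{S_i}\notin\cF(t)$, and so
$\|\one_{S_i}\|^2\ge t$. Since $g$ sums to zero, (\ref{eq:layer}) gives
$\|g\|_\infty\le\sum_ic_i\le\sqrt{n/t}\,\|g\|$.

Now fix a root vertex. Let $L_0$ be the weighted Laplacian with the row and
column of the root deleted. The weight of a forest is the product of its edge
weights. The all-minors matrix-tree theorem \cite{Chaiken} states that
$L_0^{-1}(k,l)=Z_{kl}/Z$. Here $Z$ is the total weight of the spanning trees, and
$Z_{kl}$ is the total weight of the spanning forests with two trees, one
containing the root and the other containing $k$ and $l$.

Group these forests by the vertex set $S$ of the tree that misses the root. This
gives $L_0^{-1}=\sum_S\mu_S\one_S\one_S^T$ with $\mu_S\ge0$. Multiplying by $L_0$
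on both sides yields the identity in (\ref{eq:frame}) for vectors that vanish at
the root. The general case follows by adding constants. Finally,
$\sum_S\mu_S\|\one_S\|^2=\mathrm{tr}(L_0L_0^{-1})$, which is the number of
vertices minus one.

\subsection{Proof of Theorem \ref{th:cut}}
Put $e=(f/\lambda)\odot(\sqrt{\lambda^2-g^2}-\lambda\one)$. Then
$(f+e+jg)/\lambda$ is unimodular, so
\[
2|b(f,g)|\le\rho(\|f+e\|^2+\|g\|^2)+2\kappa\|e\|\|g\| .
\]
If $f_k=f_l$, then $|e_k-e_l|\le2\varepsilon|g_k-g_l|$. Otherwise
$|e_k-e_l|\le2\varepsilon^2\lambda=\varepsilon^2|f_k-f_l|$. Therefore
$\|e\|^2\le4\varepsilon^2\|g\|^2+\varepsilon^4\|f\|^2$. This implies
\begin{align*}
\|f+e\|^2&\le\|f\|^2+6\varepsilon(\|f\|^2+\|g\|^2),\\
2\|e\|\|g\|&\le4\varepsilon\|g\|^2+2\varepsilon^2\|f\|\|g\|
\le5\varepsilon\|g\|^2+\varepsilon^3\|f\|^2,
\end{align*}
and the theorem follows.

\subsection{Proof of Theorem \ref{th:vortex}}
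We will show that if $u\in\CC^n$ has integer real parts and $\|u\|_\infty\le r$
with $r\ge1$, then
\begin{equation}\label{eq:int}
|b[u]|\le C\rho\log(nr)\|u\|^2 .
\end{equation}
To deduce the theorem, put $\lambda=nM^2\sqrt t$ and
$\hat f=\lfloor\lambda f+\xi\one\rfloor$, with $\xi$ uniform in $[0,1)$. Then
$\mathbb{E}[\hat f]=\lambda f$. Each difference $\hat f_k-\hat f_l$ is the floor
or the ceiling of its mean, so its variance is at most $\lambda|f_k-f_l|$. By
(\ref{eq:FH}),
\[
\mathbb{E}\|\hat f\|^2\le\lambda^2\|f\|^2+\lambda\TV(f)\le12\lambda^2 .
\]
Apply (\ref{eq:int}) to $u=\hat f+j\lambda g$ with $r=7n^{3/2}M^2$. Taking
expectations and dividing by $\lambda^2$ gives the theorem.

To prove (\ref{eq:int}), we project $u$ radially from a center $z$:
\[
x^z_k=\frac{u_k-z}{|u_k-z|},\qquad z=p+jy,\quad p\in\ZZ+\tfrac12,\quad y\in\RR .
\]
These centers stay at distance at least $1/2$ from every $u_k$. We write
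$\int dz$ for $\sum_p\int_\RR dy$.

$\bullet$ \emph{Near centers.} For non-zero $\zeta,\zeta'\in\CC$ one has
$|\zeta/|\zeta|-\zeta'/|\zeta'||^2\le|\zeta-\zeta'|^2/|\zeta\zeta'|$. Hence
\[
|x_k^z-x_l^z|^2\le\tfrac12|u_k-u_l|^2\big(|u_k-z|^{-2}+|u_l-z|^{-2}\big).
\]
Moreover $\int_\RR|u_k-z|^{-2}dy=\pi/|\Re u_k-p|$, and the sum of these numbers
over $|p|<nr$ is at most $C\log(nr)$. By the definition of $\rho$,
\begin{equation}\label{eq:near}
\int_{|z|<nr}|b[x^z]|\,dz\le C\rho\log(nr)\|u\|^2 .
\end{equation}

$\bullet$ \emph{Distant centers.} Let $|z|\ge nr$. Up to a common phase,
$x^z=e^{j\theta}$ with $\theta_k=\arg(1-u_k/z)$. The function $\log(1-\zeta)$ is
$2$-Lipschitz on $|\zeta|\le1/2$. So $\|\theta\|_\infty\le2r/|z|$ and
$\|\theta\|\le2\|u\|/|z|$, which gives
\[
|b[x^z]|\le2\kappa\|\cos\theta\|\|\sin\theta\|
\le2\kappa\|\theta\|_\infty\|\theta\|^2\le16\kappa r\|u\|^2/|z|^3 .
\]
Since $\int_{|z|\ge nr}|z|^{-3}dz\le C/(nr)$ and $\kappa\le n\rho$,
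\begin{equation}\label{eq:far}
\int_{|z|\ge nr}|b[x^z]|\,dz\le C\rho\|u\|^2 .
\end{equation}

$\bullet$ \emph{An exact identity.} By (\ref{eq:near}) and (\ref{eq:far}),
$b[x^z]$ is absolutely integrable, and it remains to prove that
\begin{equation}\label{eq:id}
\int b[x^z]\,dz=\pi\,b[u].
\end{equation}
Fix $k,l$, and put $v=(u_k+u_l)/2$ and $d=u_l-u_k$. Then
\[
\Im\big((x_k^z)^*x_l^z\big)=h(v-z),\qquad
h(\zeta)=\frac{\Im(\zeta^*d)}{|\zeta^2-d^2/4|}.
\]
The function $h$ is odd and bounded, and
$h(\zeta)=\Im(\zeta^*d)/|\zeta|^2+O(|\zeta|^{-3})$ at infinity. Hence the limit
\[
\Phi(q)=\lim_{Y\to\infty}\int_{-Y}^Yh(q+jy)\,dy
\]
exists and is not affected by a fixed translation of $y$. The function $\Phi$ is
odd, and $\Phi(q)\to\pi\Im d$ as $q\to+\infty$.

Because $2\Re v$ is an integer, the set $\Re v+\frac12+\ZZ$ is symmetric about
zero. For a large integer $T$, the terms of $\sum_{|p|<T}\Phi(\Re v-p)$ therefore
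cancel by oddness, except for $2|\Re v|$ terms at one end. Their arguments have
the sign of $\Re v$ and tend to infinity in modulus. As $T\to\infty$, the sum
tends to
\[
2\pi\,\Re v\,\Im d=\pi(\Re u_k+\Re u_l)(\Im u_l-\Im u_k).
\]
Multiply by $B_{kl}$ and sum over $k,l$. The terms $\Re u_k\Im u_k$ and
$\Re u_l\Im u_l$ drop out, since the rows and columns of $B$ sum to zero. What
remains is $\pi b[u]$. This proves (\ref{eq:id}), and with it (\ref{eq:int}).

\end{document}
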